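\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asmp}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Dc}{\mathrm{Diff}^c_0}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\supp}{\operatorname{supp}}

\title{Control on the Diffeomorphism Groups\\ with a Bounded Number of Switchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control-linear system with a piecewise constant control is a neural network with one layer for each interval of constancy. Agrachev and Sarychev gave a Lie algebraic condition under which such a system approximates diffeomorphisms to any accuracy. We prove that in dimension at least two the number of parameters of the control need not grow with the accuracy. Under a weaker form of their condition, a fixed number of periodic controls, each with a fixed number of switchings per period, approximates a given diffeomorphism arbitrarily well in $C^k$. On compact manifolds and on $\R^n$, if the control fields also span the $5$-jets at one point, then the total number of switchings stays bounded. For analytic systems the bound has to depend on $k$.
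\end{abstract}

\section{Introduction and problem setting}

The size of a deep network is measured by the number of its layers and the number of parameters in a layer. Universal approximation theorems usually let one of these numbers tend to infinity as the error tends to zero. We ask whether this is necessary in the continuous-time model, where the network is a control system
\begin{equation}\label{sys}
\dot x=\sum_{j=1}^r u_j(t)f_j(x),\qquad x\in\M,\quad t\in[0,1],
\end{equation}
and its input-output map is the time-one map of the flow. The vector fields $f_j$ are given. A control which is constant on each of $N$ equal intervals defines a network with $N$ layers and $rN$ parameters.

Agrachev and Sarychev \cite[Theorem 5.1]{AS} proved the following. Suppose that the $f_j$ are bounded with all their derivatives. Suppose also that, on each compact set, every sufficiently smooth vector field is a uniform limit of a $C^1$-bounded sequence in $\mathrm{Lie}\{f_1,\dots,f_r\}$. Then every $\hat P$ in the identity component $\Dc(\M)$ of the group of compactly supported diffeomorphisms is $\eps$-approximated in $C^0$, on any compact set, by an input-output map of \eqref{sys}. The argument uses more and more Lie brackets as $\eps\to0$, and puts no bound on the number of parameters.

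We show that for $\dim\M\ge2$ this number can be chosen \emph{independently of $\eps$}. With hypotheses weaker than those of \cite{AS}, and with $C^k$ in place of $C^0$, it is enough to repeat a bounded number of blocks of bounded depth (Theorem~\ref{thm_per}). On compact manifolds and on $\R^n$, a rank condition at a single point makes the repetitions unnecessary, so that the number of switchings itself is bounded (Theorem~\ref{thm_sw}). In Euclidean space, one network of fixed size then approximates all continuous mappings with a given domain and range (Corollary~\ref{cor_maps}). The dependence of the bound on $k$ cannot be removed (Proposition~\ref{prop_low}).

Other work on this controllability problem has concerned the topology, the number of controls and the set of their values. The $C^\infty$ form of the criterion is recalled in \cite{JC}. Two controls suffice on spheres \cite{DT} and on compact homogeneous spaces \cite{JC}, and a finite vocabulary of flow maps suffices in $\R^n$ \cite{Cai}. These results allow compositions of arbitrary length. Switchings are counted in \cite{RZ,AHZ}, where for a fixed width the bounds grow with the amount of data or with the accuracy. By Thurston's theorem \cite{Th}, $\hat P$ is a finite product of autonomous flows, but their generators range over an infinite-dimensional space. We know of no earlier bound for \eqref{sys} which is independent of $\eps$.

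The closest results concern feedforward networks. These can be universal at a fixed size when the activation functions are specially chosen \cite{MP,Ya,SYZ}. Our Lemma~\ref{lem_all} is a $C^k$ adaptation of the encoding by an irrational winding used by Yarotsky \cite{Ya} and by Shen, Yang and Zhang \cite{SYZ}. A related local phenomenon in dynamics is given by Turaev's universal maps \cite{Tu}. We also borrow the rescaling of maps close to the identity near a hyperbolic point \cite{Na,LR}, G\aa rding's smoothing, and the commutator trick from the proofs of simplicity of diffeomorphism groups \cite{Ba}.

We give no bound on the magnitude or the precision of the parameters, and make no claim for $\dim\M=1$.

\section{Networks of fixed size modelled by control systems}

Let $\M$ be a connected complete Riemannian manifold without boundary, of dimension $n\ge2$. Maps and vector fields are $C^\infty$ unless stated otherwise. We regard $\M$ as a submanifold of a Euclidean space and write $\|\cdot\|_{k,K}$ for the $C^k$-norm on a compact set $K$. For an open set $O$, the group $\Dc(O)$ consists of the time-one maps of time-dependent vector fields with compact support in $O$. The flow of $X$ is $e^{tX}$, and products of maps are compositions.

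\begin{asmp}[boundedness]\label{a1}
The vector fields $f_1,\dots,f_r$ are bounded.
\end{asmp}

\begin{asmp}[Lie algebra approximating property]\label{a2}
On each compact set, every smooth vector field is a uniform limit of elements of $\mathrm{Lie}\{f_1,\dots,f_r\}$.
\end{asmp}

\begin{asmp}[jet spanning property]\label{a3}
At some point $p\in\M$ the $5$-jets of $f_1,\dots,f_r$ span the space of $5$-jets of vector fields.
\end{asmp}

Assumption~\ref{a2} asks for no bound on the derivatives of the approximants. In \cite{AS} this weaker property is used only for finite ensembles. Assumption~\ref{a3} is open, and it is dense when $r\ge n\binom{n+5}{5}$.

Put $E=\mathrm{span}\{f_1,\dots,f_r\}$. The elements of $E$ are complete. The input-output maps of the networks with $N$ layers form the set
\[
\A_N=\{e^{X_N}\cdots e^{X_1}\mid X_1,\dots,X_N\in E\}.
\]
Clearly $\A_N^{-1}=\A_N$ and $\A_N\A_{N'}=\A_{N+N'}$. Let $G$ be the group $\bigcup_N\A_N$.

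\begin{thm}[controllability with a bounded number of switchings]\label{thm_sw}
Let $\M$ be compact or $\M=\R^n$, and let Assumptions \ref{a1}, \ref{a2}, \ref{a3} hold. For each $\hat P\in\Dc(\M)$, each $k\ge0$ and each compact $K\subset\M$ there exists $N$ such that
\[
\inf_{P\in\A_N}\|\hat P-P\|_{k,K}=0 .
\]
If $\M$ is compact, one $N$ serves for a whole $C^\infty$-neighborhood of $\hat P$.
\end{thm}

The next theorem needs no rank condition. It strengthens \cite[Theorem 5.1]{AS} in every dimension $n\ge2$.

\begin{thm}[controllability with a bounded number of parameters]\label{thm_per}
Let Assumptions \ref{a1} and \ref{a2} hold on an arbitrary $\M$, and let the $\nabla f_j$ be bounded. For each $\hat P\in\Dc(\M)$, each $k\ge0$ and each compact $K\subset\M$ there exists $N$ such that
\[
\inf\left\{\|\hat P-w_N^m\cdots w_1^m\|_{k,K}\ \middle|\ w_1,\dots,w_N\in\A_N,\ m\in\mathbb N\right\}=0 .
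\]
\end{thm}

Such a control is described by $rN^2$ real numbers and one integer.

For the statement on mappings, write $\R^n=\R^d\times\R^{d'}$ with $d,d'\ge1$. Let $\imath(x)=(x,0)$, and let $\pi$ be the projection onto $\R^{d'}$.

\begin{cor}\label{cor_maps}
Let Assumptions \ref{a1}, \ref{a2}, \ref{a3} hold on $\R^d\times\R^{d'}$. For each compact $K\subset\R^d$ and each $R>0$ there exists $N$ such that every continuous $\varphi:K\to[-R,R]^{d'}$ is a uniform limit of maps $\pi\circ P\circ\imath$ with $P\in\A_N$.
\end{cor}

We use the following classical facts.
\begin{itemize}
\item \emph{Linearization} \cite{St}. A smooth vector field with $X(p)=0$ and $DX(p)=\pm I$ is smoothly conjugate near $p$ to its linear part.
\item \emph{Disc theorem} \cite{Pa}. An orientation-preserving embedding into $\R^n$ of a smooth closed $n$-ball in $\R^n$ extends to an element of $\Dc(\R^n)$.
\item \emph{Perfectness and fragmentation} \cite{Th,Ba}. The group $\Dc(\R^n)$ is generated by commutators. If open balls $O_i\subset O$ cover a manifold $O$, then the groups $\Dc(O_i)$ generate $\Dc(O)$.
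\end{itemize}
Assumption~\ref{a2} enters only through the next lemma, which is proved in the Appendix. Let $\LL=\mathrm{span}\{g_*f_j\mid g\in G,\ 1\le j\le r\}$.

\begin{lem}\label{lem_dense}
Let Assumptions \ref{a1} and \ref{a2} hold. In the topology of $C^\infty$-convergence on compact sets, $\LL$ is dense in the space of vector fields, and the closure of $G$ contains $\Dc(\M)$.
\end{lem}

\section{Approximation at a fixed depth by the flows of cubic vector fields}\label{sec_cub}

In this section a \emph{map} is an embedding of an open subset of $\R^n$ into $\R^n$. It is \emph{elementary} if it is the time-one map, on its natural domain, of a polynomial vector field of degree at most $3$.

\begin{defn}[depth]
For $k\ge1$, the depth $d_k(g)\le\infty$ is the least $N$ such that, on each compact subset of its domain, $g$ is a $C^k$-limit of compositions of $N$ elementary maps. A family of maps is shallow if, for each $k$, the function $d_k$ is bounded on it.
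\end{defn}

Composition and inversion are continuous in $C^k$, so
\[
d_k(gh)\le d_k(g)+d_k(h),\qquad d_k(g^{-1})=d_k(g).
\]
The inequality $d_k\le N$ passes to $C^k$-limits on compact sets. Here the domains may vary, provided that they eventually contain each compact subset of the domain of the limit. Relabelling the coordinates preserves $d_k$, and a planar construction can be carried out in any coordinate plane of $\R^n$.

A diffeomorphism of $\R^n$ is \emph{fibered} if it changes only one coordinate.

\begin{thm}[cubic flows at a fixed depth]\label{thm_cub}
The compactly supported fibered diffeomorphisms of $\R^n$ form a shallow family. Every $h\in\Dc(\R^n)$ has $d_k(h)<\infty$ for all $k$.
\end{thm}

\subsection{Shears of the plane}

For a smooth function $\phi$ on an open interval put
\[
S_\phi(x,y)=(x,y+\phi(x)),\qquad H_\phi(x,y)=(x+\phi(y),y).
\]
For $\eps>0$ let $\delta_\eps(x,y)=(x,\eps y)$, which is an elementary map. Call a family of functions \emph{admissible} if the corresponding shears $S_\phi$ form a shallow family.

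\begin{lem}\label{lem_calc}
The functions $1$, $x$, $\exp$, $\log$, $\sin$, $\arctan$ are admissible. If $\phi$ and $\psi$ range over admissible families, then so do $a\phi+b\psi$ $(a,b\in\R)$, $\phi\psi$ and $\psi\circ\phi$. The $C^\infty$-limits on compact sets of the members of an admissible family form an admissible family.
\end{lem}

\begin{proof}
The shears $S_1$ and $S_x$ are elementary. The claim on limits is immediate. The claim on linear combinations follows from $S_\phi S_\psi=S_{\phi+\psi}$, $S_\phi^{-1}=S_{-\phi}$ and $\delta_aS_\phi\delta_a^{-1}=S_{a\phi}$.

Let $g$ range over a shallow family of maps, each defined near an interval of the $x$-axis. Let $Q=Q^1\partial_x+Q^2\partial_y$ have degree at most $3$. As $\eps\to0$,
\begin{equation}\label{zoom}
\delta_\eps^{-1}\,g^{-1}e^{\eps Q}g\,\delta_\eps\longrightarrow S_\theta,
\qquad \theta(x)=dy(g^*Q)(x,0),
\end{equation}
with all derivatives on compact sets. Hence these functions $\theta$ form an admissible family. If $g$ preserves $dx\wedge dy$ and $g(x,0)=(\alpha(x),\beta(x))$, then
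\[
\theta=\alpha'\,Q^2(\alpha,\beta)-\beta'\,Q^1(\alpha,\beta).
\]

\emph{Products.} The choice $g=S_\phi$, $Q=y^2\partial_y$ gives $\theta=\phi^2$. Polarization gives $\phi\psi$.

\emph{Compositions.} Put $F=\psi\circ\phi$ and $g=H_{\pm\psi}S_\phi$, so that $\alpha=x\pm F$. The field $\partial_y$ gives $1\pm F'$, hence $F'$ and $xF'$. The field $x\partial_y$ gives the two functions $(x\pm F)(1\pm F')$, whose difference is $2F+2xF'$. Thus $F$ is admissible.

\emph{Exponential.} Take the elementary map $g(x,y)=(x,e^{-x}y)$ and $Q=\partial_y$ in \eqref{zoom}.

\emph{Sine.} Let $g_\lambda$ be the map $(x,y)\mapsto(1+x/\lambda,\lambda y)$ followed by the time-one map of $\frac\lambda2(x^2+y^2-1)(x\partial_y-y\partial_x)$. It preserves area and is a product of three elementary maps. As $\lambda\to\infty$,
\[
\alpha(x)=\Big(1+\frac x\lambda\Big)\cos\Big(x+\frac{x^2}{2\lambda}\Big)\longrightarrow\cos x .
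\]
The field $Q=-\partial_y$ gives $\sin x$ in the limit.

\emph{Logarithm and arctangent.} Let $q=1+x$ on $(-1,\infty)$, or $q=1+x^2$ on $\R$. Put $Q=-xq(x)\partial_x$, and let $x_t$ be the trajectory of $Q$ starting at $x$. The map $e^{-tQ}e^{t(Q+x\partial_y)}$ is the shear by the function
\[
\int_0^tx_\tau\,d\tau=\int_{x_t}^x\frac{d\xi}{q(\xi)} .
\]
As $t\to+\infty$, $x_t$ tends to zero with all its $x$-derivatives, uniformly on compact sets. The limits are $\log(1+x)$ and $\arctan x$.
\end{proof}

Consequently any fixed formula built from these functions, with arbitrary real parameters, defines an admissible family. Division by positive functions is allowed, since $1/x=e^{-\log x}$.

\begin{lem}\label{lem_all}
The family of all smooth functions on open intervals is admissible.
\end{lem}

\begin{proof}
Let $\zeta(t)=e^{-1/t^2}$ for $t>0$, and $\zeta(t)=0$ for $t\le0$. Then
\[
e^{-1/(t^2+\eps)}\,(1+e^{-t/\eps})^{-1}\longrightarrow\zeta(t)\qquad(\eps\to0^+)
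\]
in $C^\infty$ on compact sets. Indeed, for $|t|\ge\sqrt\eps$ the second factor differs from the Heaviside function by $O(\eps^a)$ for every $a$, with all derivatives. For $|t|\le\sqrt\eps$ the first factor and $\zeta$ are $O(\eps^a)$ with all derivatives, while the $j$-th derivative of the second factor is $O(\eps^{-j})$. So $\zeta$ is admissible, and so is
\[
\chi(t)=\frac{\zeta(\frac12+\cos2\pi t)}{\zeta(\frac12+\cos2\pi t)+\zeta(\frac12-\cos2\pi t)} .
\]
This function is supported in the intervals $|t-j|\le\frac13$, $j\in\mathbb Z$, and satisfies $\chi(t)+\chi(t-\frac12)=1$. For $0<\rho<1$ put
\[
\sigma_\rho(t)=t-\frac1\pi\arctan\frac{\rho\sin2\pi t}{1+\rho\cos2\pi t}.
\]
As $\rho\to1$, the function $\sigma_\rho$ tends to the constant $j$ in $C^\infty$ on $|t-j|\le\frac13$.

Fix $k$. The functions
\begin{equation}\label{formula}
\sum_{c\in\{0,1/2\}}\chi(x/\delta-c)\sum_{a=0}^kR\,x^a\sin\!\big(\omega_{c,a}\,e^{\sigma_\rho(x/\delta-c)}\big),
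\end{equation}
with parameters $\delta,R,\rho,\omega_{c,a}$, form an admissible family. It suffices to show that they approximate any smooth $\phi$ in $C^k$ on any compact subinterval $\Delta$ of its domain.

On the interval $|x/\delta-c-j|\le\frac13$, replace the inner sum in \eqref{formula} by the Taylor polynomial $\sum_{a\le k}b_{c,a,j}x^a$ of $\phi$ at $\delta(c+j)$. By the Taylor and Leibniz formulas, the resulting function is $O(\delta)$-close to $\phi$ in $C^k(\Delta)$.

Fix a small $\delta$. Only finitely many $j$ are involved, and we take $R>\max|b_{c,a,j}|$. The numbers $e^j$ are linearly independent over $\mathbb Q$, because $e$ is transcendental. By Kronecker's theorem we can choose $\omega_{c,a}$ so that $R\sin(\omega_{c,a}e^j)$ is arbitrarily close to $b_{c,a,j}$ for all these $j$ at once. Finally let $\rho\to1$.
\end{proof}

\subsection{Fibered diffeomorphisms}

Write the points of $\R^n$ as $(x,y)$, with $x\in\R^{n-1}$ and $y\in\R$.

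\begin{lem}\label{lem_blocks}
The following maps form a shallow family:
\begin{enumerate}
\item[(i)] $(x,y)\mapsto(x,\psi(y))$, where $\psi$ is an increasing diffeomorphism of $\R$;
\item[(ii)] $(x,y)\mapsto(x,y+\phi_1(x_1)\cdots\phi_{n-1}(x_{n-1}))$, where $\phi_i\in C^\infty(\R)$.
\end{enumerate}
\end{lem}

\begin{proof}
We begin in the plane. Let $\psi$ be any function with $\psi'>0$. The map $g=S_{-\id}H_{\id-\psi^{-1}}S_\psi$ preserves area and sends $(x,0)$ to $(\psi(x),0)$. Therefore
\[
\delta_\eps^{-1}g\,\delta_\eps\longrightarrow C_\psi,\qquad C_\psi(x,y)=\big(\psi(x),\,y/\psi'(x)\big).
\]
By Lemma~\ref{lem_all} the maps $C_\psi$ form a shallow family.

The elementary map $(x,e^xy)$ followed by $C_{\exp}$ is $(e^x,y)$. By symmetry $(x,e^y)$ has finite depths too. Conjugating $S_\phi$ by it, we get $M_\phi(x,y)=(x,e^{\phi(x)}y)$ on the half-plane $y>0$. The identity $M_\phi=S_{-Re^\phi}M_\phi S_R$ extends this to $y>-R$, with a depth bound independent of $R$. Hence the maps $M_\phi$ on the whole plane form a shallow family. Now $C_\psi M_{\log\psi'}(x,y)=(\psi(x),y)$, which proves (i).

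If all the $\phi_i$ are positive, the map (ii) is conjugate to $y\mapsto y+1$ by the product of the maps $y\mapsto\phi_i(x_i)y$. In general, write each $\phi_i$ as a difference of two positive functions and expand the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_cub}]
Fix $k$. Let $F(x,y)=(x,F_x(y))$ be compactly supported, and let $K$ be compact. Choose $R$ with $K\cup\supp F\subset(-R,R)^n$, and let $\tau(x,y)=(x,y+2R)$. Then $F=F\tau F^{-1}\tau^{-1}$ on $[-R,R]^n$. For $c\in\{0,\frac12\}^{n-1}$ and small $\delta>0$ put
\[
\chi_c(x)=\prod_i\chi(x_i/\delta-c_i),\qquad \tau_c(x,y)=(x,y+2R\chi_c(x)).
\]
The maps $\tau_c$ are of type (ii), and their product is $\tau$. Hence
\begin{equation}\label{frag}
F=\Big(\prod_cF\tau_cF^{-1}\Big)\tau^{-1}\quad\text{on }[-R,R]^n .
\end{equation}
The factor with index $c$ depends on $F$ only over $\supp\chi_c$. This set is a union of disjoint cubes with centers $a_j=\delta(c+j)$, $j\in\mathbb Z^{n-1}$. We consider only the finitely many cubes which meet $[-R,R]^{n-1}$.

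\emph{Step 1: a multiplicative Taylor formula.} There are compactly supported smooth functions $v_\alpha(a,y)$ and constants $C_\alpha>\sup|v_\alpha|$ such that
\begin{equation}\label{taylor}
\Theta_{a,\xi}=F_a\prod_{1\le|\alpha|\le k}
e^{\xi^\alpha(v_\alpha(a,\cdot)+C_\alpha)\partial_y}\,e^{-\xi^\alpha C_\alpha\partial_y}
\end{equation}
agrees with $F_{a+\xi}$ up to order $k$ at $\xi=0$. The factors are ordered by increasing $|\alpha|$.

To see this, suppose that the product $\Theta$ of $F_a$ and the factors with $|\alpha|<l$ satisfies
\[
\Theta^{-1}F_{a+\xi}(y)=y+\sum_{|\alpha|=l}\xi^\alpha v_\alpha(a,y)+O(|\xi|^{l+1}).
\]
This holds for $l=1$, and it defines the $v_\alpha$ with $|\alpha|=l$. They vanish outside $\supp F$. Appending the corresponding factors cancels the terms of order $l$, which completes the induction.

We have $e^{t(v+C)\partial_y}(y)=\psi^{-1}(\psi(y)+t)$, where $\psi'=1/(v+C)$. So \eqref{taylor} is a product of a fixed number of maps of two kinds: increasing diffeomorphisms of $\R$ depending only on $a$, and translations by constant multiples of $\xi^\alpha$.

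\emph{Step 2: all the cubes at once.} Fix $c$. Over the cube with center $a_j$ we take $a=a_j$ and $\xi=x-a_j$. The translations by $(x-a_j)^\alpha$ over all the cubes are restrictions of a single map of type (ii).

Now let increasing diffeomorphisms $\psi_j$ and a number $R'$ be given. For a large integer $\Lambda$ choose $\sigma(x)=\sum_i\sigma_i(x_i)$ which equals $s_j=\sum_i\Lambda^ij_i$ on the $j$-th cube. The numbers $s_j$ are at least $\Lambda$ apart. So for $\Lambda$ large enough there is an increasing diffeomorphism $\psi$ of $\R$ with
\[
\psi(y+s_j)=\psi_j(y)+s_j\qquad\text{for all $j$ and }|y|\le R'.
\]
The map $y\mapsto\psi(y+\sigma(x))-\sigma(x)$ is a product of $2n-1$ maps of types (i) and (ii). Over the $j$-th cube it equals $\psi_j$ for $|y|\le R'$.

We apply this to each factor of \eqref{taylor}, with $R'$ large. We obtain a fibered diffeomorphism $\Theta_c$ of $\R^n$ which equals $\Theta_{a_j,x-a_j}$ over the $j$-th cube for $|y|\le5R$. Its depth $d_k(\Theta_c)$ is bounded in terms of $n$ and $k$ alone.

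\emph{Step 3: the error.} In \eqref{frag} replace $F\tau_cF^{-1}$ by $\Theta_c\tau_c\Theta_c^{-1}$. Both maps are the identity where $\chi_c=0$. Pass to the variables $(x/\delta,y)$. In these variables the derivatives of $F^{\pm1}$ and $\tau_c$ are bounded uniformly in $\delta$. Over the cubes and for $|y|\le4R$, Step 1 gives $\Theta_c^{\pm1}-F^{\pm1}=O(\delta^{k+1})$, with all derivatives. So the product changes on $K$ by $O(\delta^{k+1})$ in $C^k$. In the original variables the change is $O(\delta)$ in $C^k$. Letting $\delta\to0$ proves the first claim.

Finally, an element of $\Dc(\R^n)$ is a finite product of compactly supported maps $h$ with $\sup\|Dh-I\|<1$. For such $h$ put $h_i=\id+\pi_i(h-\id)$, where $\pi_i$ is the projection onto the first $i$ coordinates. These are diffeomorphisms, and $h$ is the product of the $n$ fibered maps $h_ih_{i-1}^{-1}$.
\end{proof}

\section{Jet spanning property. Controllability at a fixed depth for diffeomorphisms and for mappings}

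Assumptions \ref{a1}, \ref{a2}, \ref{a3} are in force until the proof of Theorem~\ref{thm_per}. We first transfer Theorem~\ref{thm_cub} to a neighborhood of $p$. The resulting controls are large, and we know almost nothing of their effect far from $p$. We therefore use them only to conjugate one compactly supported diffeomorphism, which we construct separately.

\begin{defn}[confining domain]
A compact connected $n$-dimensional submanifold $D\subset\M$, with smooth or empty boundary and with $p\in\inn D$, is confining if some $Z\in E$ has zero $5$-jet at $p$ and points strictly into $D$ along $\partial D$.
\end{defn}

A compact $\M$ is itself confining, with $Z=0$.

\subsection{Magnification near the point $p$}

Fix coordinates $y$ centered at $p$. Let $Q=Q_0+\dots+Q_5$ be a polynomial vector field, split into homogeneous parts. Choose $Y_i\in E$ with $5$-jet $Q_i$ at $p$, and put
\begin{equation}\label{resc}
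Y^\lambda=\sum_{i=0}^5\lambda^{i-1}Y_i\pm C\lambda^4Z\in E,\qquad\lambda\ge1 .
\end{equation}
The last term is omitted if no confining domain is given. In the coordinates $x=\lambda y$ the field $Y^\lambda$ has $5$-jet $Q$ at the origin. On compact sets it equals $Q+O(\lambda^{-1})$, with all derivatives. For a large constant $C$ it points into $D$ or out of $D$ along $\partial D$, according to the sign chosen.

\begin{lem}\label{lem_tr}
There are embeddings $\Phi_\pm:\R^n\to\M$, with $\Phi_\pm(0)=p$ and $D\Phi_\pm(0)=I$ in the coordinates $y$, which have the following property. If $d_k(h)\le N$, then on each compact subset of its domain $\Phi_+h\Phi_-^{-1}$ is a $C^k$-limit of maps $g\in\A_{N+2}$. If a confining domain $D$ is given, one can require $g(D)\subset D$.
\end{lem}

\begin{proof}
Choose $X_\pm\in E$ with $X_\pm(p)=0$ and $DX_\pm(p)=\pm I$, both pointing into $D$ if $D$ is given. Their linearizations extend along the flows to embeddings $\Phi_\pm$ with $e^{tX_\pm}\Phi_\pm(x)=\Phi_\pm(e^{\pm t}x)$.

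Let $\lambda=e^T$, and let $\kappa_\lambda(x)$ be the point with coordinates $y=x/\lambda$. As $T\to\infty$,
\[
e^{TX_+}\kappa_\lambda\to\Phi_+,\qquad \kappa_\lambda^{-1}e^{TX_-}\to\Phi_-^{-1}
\]
in $C^\infty$ on compact sets. It is enough to treat a product $h$ of $N$ elementary maps. For their generators take the inward fields $Y_1^\lambda,\dots,Y_N^\lambda$ given by \eqref{resc}. Then $\kappa_\lambda^{-1}e^{Y_N^\lambda}\cdots e^{Y_1^\lambda}\kappa_\lambda\to h$. Hence
\[
e^{TX_+}e^{Y_N^\lambda}\cdots e^{Y_1^\lambda}e^{TX_-}\longrightarrow\Phi_+h\Phi_-^{-1},
\]
and each factor sends $D$ into $D$.
\end{proof}

\subsection{A compactly supported diffeomorphism of finite depth}

Fix a confining domain $D$ and $k\ge1$. Let $\HH_N$ be the set of $C^k$-diffeomorphisms with compact support in $\inn D$ which are $C^k$-limits of elements of $\A_N$ on each compact subset of $\inn D$. We have $\HH_N^{-1}=\HH_N$ and $\HH_N\HH_{N'}\subset\HH_{N+N'}$. Thus $\HH=\bigcup_N\HH_N$ is a group.

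The next lemma, proved in the Appendix, provides a source which dominates the dynamics around it.

\begin{lem}\label{lem_source}
Let $s\ge1$. There exist closed coordinate balls $B_1\subset\inn B$ centered at $p$, with $B$ arbitrarily small, and a field $X\in E$ such that:
\begin{enumerate}
\item[(a)] $X(p)=0$ and $DX(p)=I$;
\item[(b)] $X$ points out of $D$ along $\partial D$, and into $B_1$ along $\partial B_1$;
\item[(c)] $X$ has a hyperbolic source $p'\in\inn B\setminus B_1$;
\item[(d)] $\|e^{-T}(e^{TX})_*V\|_{j,B}\le C\|V\|_{j,B}$ for all vector fields $V$, all $T\ge0$ and all $j\le s$.
\end{enumerate}
\end{lem}

\begin{prop}\label{prop_a}
For each neighborhood of $p$ there is $a\in\HH$, supported in this neighborhood, with $a(p)\ne p$.
\end{prop}

\begin{proof}
We first build maps close to the identity whose displacement away from $p$ is far smaller than their displacement at $p$. We then magnify them by the flow of $X$.

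\emph{Step 1: a covering.} Choose closed balls $A\subset\inn A'$ around $p$ in $\inn D$. Choose $\vartheta\in\Dc(\M)$ which is the identity on $A'$ and satisfies $\vartheta(D)\subset\inn D$. Cover $\vartheta(D)\setminus\inn A$ by the interiors of $J\ge2$ closed balls $A_1,\dots,A_J\subset\inn D\setminus\{p\}$, each contained in $A'$ or disjoint from $A$.

Apply Lemma~\ref{lem_source} with $s=k+J$ and with $B\subset\inn D$ inside the given neighborhood. Transport the balls $A,A',A_j$ and the map $\vartheta$ by an element of $\Dc(\inn D)$ which fixes $p$ and shrinks $A'$. We may thus assume $A'\subset\inn B_1$, without changing $J$.

Let $z$ be linearizing coordinates on the unstable manifold of $p$, so that $X=\sum z_i\partial_{z_i}$ there. Put $W=\partial_{z_1}$. Choose a small closed ball $B'\subset\inn B\setminus B_1$ around $p'$. For some $\nu>0$, the set $e^{-TX}(B')$ lies within distance $Ce^{-\nu T}$ of $p'$.

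There exist $h_1,\dots,h_J\in G$ such that:
\begin{enumerate}
\item[(i)] $h_j(D)\subset\inn D$ and $h_j(A)\subset\inn B$;
\item[(ii)] each point of $D\setminus\inn A$ is sent into $\inn B'$ by some $h_j$;
\item[(iii)] the fields $W_j=h_j^*W$ are defined near $p$, and $[W_J,[\dots,[W_2,W_1]\dots]](p)\ne0$.
\end{enumerate}
These conditions are open, so by Lemma~\ref{lem_dense} it suffices to meet them in $\Dc(\M)$. Take $h_j=h_j'\vartheta$, where $h_j'$ moves $A_j$ into $\inn B'$. We choose $h'_j$ with support in $\inn B\setminus\{p\}$ if $A_j\subset A'$, and in $\inn D\setminus A$ otherwise. Both sets are connected, since $n\ge2$. This gives (i) and (ii), with $h_j=\id$ near $p$. Now alter $h_1$ in a small neighborhood of $p$, so that its germ becomes $(1-e^{-z_1},z_2,\dots,z_n)$. Then $W_1=e^{z_1}\partial_{z_1}$, the other $W_j$ equal $\partial_{z_1}$, and (iii) holds.

\emph{Step 2: maps which are almost trivial on $B'$.} Let $R_T$ be the flow of a compactly supported field equal to $X$ near $D$. By (b), $R_T^{-1}=e^{-TX}$ on $D$, and this map sends $D$ into $D$. Hence, for any map $\gamma$,
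\begin{equation}\label{cut}
R_T\gamma R_T^{-1}(x)=e^{TX}\gamma e^{-TX}(x)\quad\text{if $x$ and the left-hand side lie in $D$.}
\end{equation}
The derivatives of $R_T^{\pm1}$ up to order $s+2$ grow at most exponentially. By the chain rule there is $\Lambda\ge1$, depending only on this flow and on $s$, with the following two properties. First, for $j\le s$, compact $K\subset D$, and maps $\gamma,\gamma'$ which are $C^j$-close to the identity on $D$,
\begin{equation}\label{E1}
\|R_T\gamma R_T^{-1}-R_T\gamma'R_T^{-1}\|_{j,K}\le Ce^{\Lambda T}\|\gamma-\gamma'\|_{j,R_T^{-1}(K)} .
\end{equation}
Second, for a smooth family $\gamma_t=\id+tY+O(t^2)$ we have, in $C^s(D)$,
\begin{equation}\label{E2}
R_T\gamma_tR_T^{-1}=\id+t(R_T)_*Y+O(t^2e^{\Lambda T}),\qquad (R_T)_*Y=O(e^{\Lambda T}).
\end{equation}

Put $\Lambda'=2J\Lambda^2+1$, and choose an integer $L$ with $\nu(L-s)\ge\Lambda+\Lambda'$. By Lemma~\ref{lem_dense} there are fields $Y_1,\dots,Y_m$ of the form $g_*f_j$ whose combinations realize simultaneously every $L$-jet at $p'$ and every value at $p$. The map which assigns to $(t_1,\dots,t_m)$ the $L$-jet at $p'$ and the value at $p$ of $e^{t_1Y_1}\cdots e^{t_mY_m}$ is then a submersion at zero. So there is a smooth family $\gamma_t=\id+tY+O(t^2)$, contained in one set $\A_N$, such that $Y(p)=W(p)$ and $\gamma_t$ has the $L$-jet of the identity at $p'$.

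Put
\[
\eta=e^{-2\Lambda T},\qquad b_T=e^{TX}\gamma_{\eta e^{-T}}\,e^{-TX}.
\]
By \eqref{cut} and \eqref{E2}, on compact subsets of $\inn D$ we have, in $C^s$,
\[
b_T=\id+\eta\big(e^{-T}(e^{TX})_*Y+o(1)\big)\longrightarrow\id\qquad(T\to\infty).
\]
In the coordinates $z$ the field $e^{-T}(e^{TX})_*Y$ is $Y(e^{-T}z)$, which tends to $W$ in $C^\infty$ on compact sets. Moreover
\begin{equation}\label{bT}
\|b_T-\id\|_{s,B}\le C\eta,\qquad \|b_T-\id\|_{s,B'}\le Ce^{-\Lambda'T}.
\end{equation}
The first bound follows from (d). The second follows from \eqref{E1} with $\gamma'=\id$, because $\gamma_t-\id$ has $C^s$-norm $O(e^{-\nu(L-s)T})$ on $e^{-TX}(B')$.

\emph{Step 3: a commutator which is almost trivial outside $A$.} Write $[g,g']=gg'g^{-1}g'^{-1}$. If $g=\id+u$ and $g'=\id+v$ in a chart, then
\[
[g,g']-\id=\big((u\circ g'-u)-(v\circ g-v)\big)\circ(g'g)^{-1}.
\]
Suppose that $u$ and $v$ are $C^{j+1}$-small on a compact neighborhood $K'$ of $K$. The formula gives
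\begin{equation}\label{comm}
\|[g,g']-\id\|_{j,K}\le C\|u\|_{j+1,K'}\|v\|_{j+1,K'},
\end{equation}
and the leading term is $Du\,v-Dv\,u$.

Put $b_T^{(j)}=h_j^{-1}b_Th_j$ and
\[
c_T=[b_T^{(J)},[\dots,[b_T^{(2)},b_T^{(1)}]\dots]] .
\]
By (i), all the $b_T^{(j)}$ tend to the identity in $C^s$ near $D$. Near $A$ all of them obey the first bound in \eqref{bT}. By (ii), near each point of $D\setminus\inn A$ one of them obeys the second. We apply \eqref{comm} $J-1$ times, and use (iii) at $p$. This yields
\begin{equation}\label{cT}
\begin{gathered}
\|c_T-\id\|_{k+1,A}\le C\eta^J,\qquad \|c_T-\id\|_{k+1,D\setminus\inn A}\le Ce^{-\Lambda'T},\\
\eta^{-J}z(c_T(p))\longrightarrow v_0\ne0 .
\end{gathered}
\end{equation}

\emph{Step 4: magnification.} Let $T'=2J\Lambda T$, so that $\eta^J=e^{-T'}$. The maps
\[
a_T=e^{T'X}c_T\,e^{-T'X}
\]
belong to one set $\A_N$, independent of $T$.

In a chart on $B$ put $\tilde c_T=\id+\varrho\cdot(c_T-\id)$, where the cutoff $\varrho$ equals $1$ on $A$ and is supported in $\inn B_1$. Extend $\tilde c_T$ by the identity, and put $\tilde a_T=R_{T'}\tilde c_TR_{T'}^{-1}$. By \eqref{E1} and \eqref{cT},
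\begin{equation}\label{close}
\|R_{T'}c_TR_{T'}^{-1}-\tilde a_T\|_{k,D}\le Ce^{\Lambda T'-\Lambda'T}=Ce^{-T}.
\end{equation}

The isotopy $\id+t(\tilde c_T-\id)$, $0\le t\le1$, is generated by fields $V_t$ supported in $B_1$, of $C^{k+1}$-norm at most $Ce^{-T'}$. So $\tilde a_T$ is the time-one map of the fields $(e^{T'X})_*V_t$. These are supported in $B_1$ by (b), and bounded in $C^{k+1}$ by (d). Thus the maps $\tilde a_T^{\pm1}$ are bounded in $C^{k+1}$. Along a sequence $T\to\infty$, the maps $\tilde a_T$ converge in $C^k$ to a $C^k$-diffeomorphism $a$ supported in $B_1$.

By \eqref{close} and \eqref{cut}, $a_T\to a$ in $C^k$ on compact subsets of $\inn D$. Hence $a\in\HH$. Finally $z(\tilde a_T(p))=e^{T'}z(c_T(p))\to v_0$, so that $a(p)\ne p$.
\end{proof}

\subsection{Proofs of the controllability results}

\begin{prop}\label{prop_D}
If $D$ is confining, then $\Dc(\inn D)\subset\HH$.
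\end{prop}

\begin{proof}
The definition of $\HH_N$ gives the following rule. If $P\in\HH_N$, $g\in\A_{N'}$, $g(D)\subset D$ and $g^{-1}(\supp P)\subset\inn D$, then
\begin{equation}\label{rule}
g^{-1}Pg\in\HH_{N+2N'} .
\end{equation}

Choose closed balls $B_1\subset\inn B$ around $p$, with $B$ contained in $\inn D$ and in the images of $\Phi_\pm$. Take $a\in\HH$ supported in $B_1$, with $a(p)\ne p$.

Let $h\in\Dc(\inn B_1)$. By the disc theorem, the restriction of $\Phi_+^{-1}h^{-1}\Phi_-$ to $\Phi_-^{-1}(B)$ extends to an element of $\Dc(\R^n)$. By Theorem~\ref{thm_cub} and Lemma~\ref{lem_tr}, $h^{-1}$ is the limit in $C^k(B)$ of maps $g_i$ from one set $\A_{N'}$, with $g_i(D)\subset D$. For large $i$, the sets $g_i^{-1}(B_1)$ lie in a fixed compact subset of $\inn B$. Outside it $g_i^{-1}ag_i$ is exactly the identity. Therefore $g_i^{-1}ag_i\to hah^{-1}$ in $C^k$ on all of $\M$, and \eqref{rule} shows that $hah^{-1}\in\HH$.

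Choose an open ball $O\subset B_1$ around $p$ with $a(O)\cap O=\emptyset$. For $h,h'\in\Dc(O)$, the map $ah^{-1}a^{-1}$ commutes with $h$ and $h'$. Consequently
\[
[h,h']=[[h,a],h']=(hah^{-1})\,a^{-1}\,(h'ah'^{-1})\,\big((h'h)a^{-1}(h'h)^{-1}\big)\in\HH .
\]
By perfectness, $\Dc(O)\subset\HH$.

For any $x\in\inn D$, Lemma~\ref{lem_dense} gives $g\in G$ with $g(D)\subset\inn D$ and $g(x)\in O$. By \eqref{rule}, $\Dc(O_x)\subset\HH$ for a small ball $O_x$ around $x$. Fragmentation completes the proof.
\end{proof}

In the remaining proofs we may assume $k\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm_sw}]
For compact $\M$ apply Proposition~\ref{prop_D} with $D=\M$. The closed sets $\HH_N\cap\Dc(\M)$ then cover the Polish group $\Dc(\M)$. By Baire's theorem one of them has an interior point, so the corresponding $\HH_{2N}$ contains a neighborhood of the identity. Translating this neighborhood by $\hat P$ gives the last claim of the theorem.

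Let $\M=\R^n$, with the coordinates $y$ positively oriented. Choose a closed ball $K'$ whose interior contains $K$ and $\supp\hat P$. By Lemma~\ref{lem_dense}, some $g\in G$ sends $K'$ into the images of both $\Phi_\pm$. By the disc theorem, the embeddings $\Phi_\pm^{-1}g$ of $K'$ extend to maps $h_\pm\in\Dc(\R^n)$. On $K'$ we have
\begin{equation}\label{eucl}
\hat P=g^{-1}\,\Phi_+\big(h_+\hat Ph_-^{-1}\big)\Phi_-^{-1}\,g .
\end{equation}
It remains to apply Theorem~\ref{thm_cub} and Lemma~\ref{lem_tr}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_maps}]
It suffices to find one $N$ for all smooth $\varphi$ on $\R^d$ with $\varphi(K)\subset[-R,R]^{d'}$. Fix a compactly supported function $\varrho$ equal to $1$ on $K\times[-R,R]^{d'}$. Let $\hat P$ be the product of the time-one maps of the fields $\varrho(x,y)\varphi_i(x)\partial_{y_i}$, $1\le i\le d'$. Then $\pi\hat P\imath=\varphi$ on $K$.

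The $d'$ factors are fibered, so $d_1(\hat P)$ is bounded independently of $\varphi$. They are supported in a fixed ball, so $g$ and $h_\pm$ in \eqref{eucl} do not depend on $\varphi$ either.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_per}]
Choose any $p\in\M$ and a compact connected smooth domain $D$, with $K\cup\{p\}\subset\inn D$ and $\hat P\in\Dc(\inn D)$. By Lemma~\ref{lem_dense}, a finite-dimensional subspace of $\LL$ realizes all $5$-jets at $p$. Take a smooth field which vanishes near $p$ and points into $D$ along $\partial D$. Approximate it by an element of $\LL$, and remove the small $5$-jet at $p$ by a small correction from that subspace. This gives an inward field $Z\in\LL$ with zero $5$-jet at $p$.

Thus there are finitely many fields $Y_i=(g_i)_*f_{j_i}$, with $g_i\in G$, which include $f_1,\dots,f_r$, satisfy Assumption~\ref{a3}, and make $D$ confining. Since the $\nabla f_j$ are bounded, so are the $Dg_i$, and hence so are the $Y_i$. Proposition~\ref{prop_D} applies to this enlarged system. It shows that $\hat P$ is a limit in $C^k(K)$ of products of a fixed number of maps $e^{\sum c_iY_i}$.

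By the Lie--Trotter formula, in $C^\infty$ on compact sets,
\[
e^{\sum c_iY_i}=\lim_{m\to\infty}\Big(\prod_ig_i\,e^{c_if_{j_i}/m}\,g_i^{-1}\Big)^m .
\]
The product in parentheses lies in a set $\A_N$ of the original system, with $N$ independent of $m$ and of the $c_i$.
\end{proof}

\section{Systems on $\R^n$, on tori and on the $2$-dimensional sphere. A lower bound}

Assumption~\ref{a2} is verified in \cite[Section 6]{AS} for the Gaussian system $\dot x=e^{-|x|^2/2}u+v$ on $\R^n$, for a trigonometric system on $\mathbb T^n$, and for a system of seven fields on the $2$-sphere. For $n\ge2$, Theorem~\ref{thm_per} applies to these systems as they stand.

Theorem~\ref{thm_sw} applies to the following finite-dimensional spaces $E$, which contain the respective systems.
\begin{enumerate}
\item[(i)] On $\R^n$: the span of the $\partial_i$ and of the fields $x^\alpha e^{-|x|^2/2}\partial_i$ with $|\alpha|\le5$.
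\item[(ii)] On $\mathbb T^n$: the trigonometric vector fields of degree at most $3$ in each angle.
\item[(iii)] On the $2$-sphere: the tangential projections of the polynomial vector fields of degree at most $5$ in $\R^3$.
\end{enumerate}
Assumption~\ref{a3} is clear in (i). In (ii) it holds because the trigonometric polynomials of degree at most $3$ in one variable realize all $6$-jets. In (iii), use $x_1,x_2$ as coordinates near the north pole, and the projections of $\partial_1,\partial_2$ as a frame. We do not know how far Assumption~\ref{a3} can be relaxed in Theorem~\ref{thm_sw}.

The order $k$ in Theorem~\ref{thm_sw} cannot be replaced by $\infty$, even in examples (ii) and (iii). The proof is a count of Taylor coefficients, of the kind familiar from the theory of superpositions.

\begin{prop}[growth of the depth with the order]\label{prop_low}
Let $\M$ be compact, and let $\M$ and $f_1,\dots,f_r$ be real analytic. For $\hat P$ in a residual subset of $\Dc(\M)$ and for all $k\ge1$, if $\hat P$ is a $C^k$-limit of elements of $\A_N$, then $N\ge(n+k)/(n+r)$.
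\end{prop}

\begin{proof}
Consider the $k$-jets of germs $g$ at a point $x$ which satisfy $Dg\cdot X=X\circ g$ up to order $k-1$, for some $X\in E$ with $X(x)\ne0$. Given $x$ and $X$, such a jet is determined by its restriction to a hypersurface transversal to $X$. It therefore depends on at most $nb$ parameters, where $b=\binom{n-1+k}{k}$.

Let $\Sigma\subset J^k(\M,\M)$ consist of the compositions of at most $N$ such jets, including the identity jets. In a finite analytic atlas $\Sigma$ is globally subanalytic. Taking images and closures does not increase the dimension of such sets \cite{DM}. Hence
\[
\dim\overline\Sigma\le n+N(r+nb)\le n+N(r+n)b,
\qquad \dim J^k(\M,\M)=n+(n+k)b .
\]

The flow of $X$ preserves $X$, and the zeros of a nonzero analytic field are nowhere dense. So the $k$-jets of any $P\in\A_N$ lie in $\Sigma$ at a dense set of points. It follows that all the $k$-jets of any $C^k$-limit of such maps lie in $\overline\Sigma$.

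If $N(n+r)<n+k$, then $\overline\Sigma$ is nowhere dense. The map $(x,\hat P)\mapsto j^k_x\hat P$ is open, so the diffeomorphisms with all their $k$-jets in $\overline\Sigma$ form a closed nowhere dense set. Take the union over all such pairs $(N,k)$.
\end{proof}

\section{Appendix: proofs of technical lemmas}

\subsection{Proof of Lemma \ref{lem_dense}}

The closure $\overline\LL$ is invariant under $G$. Differentiating $(e^{tf_j})_*$ at $t=0$, we see that it is invariant under $\mathrm{ad}\,f_j$. So it contains $\mathrm{Lie}\{f_1,\dots,f_r\}$. By Assumption~\ref{a2}, $\LL$ is dense for uniform convergence on compact sets.

Fix a compact $K$ and an order $s$. Choose fields $Y_1,\dots,Y_m$ of the form $g_*f_j$ which span the tangent space at each point of $K$. Put $\Psi_t=e^{t_1Y_1}\cdots e^{t_mY_m}\in G$. For $x$ near $K$, the map $t\mapsto\Psi_t(x)$ is a submersion on a fixed small ball around $0\in\R^m$. Let $\rho$ be a smooth probability density supported in this ball, and put
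\[
\mathcal SV=\int\rho(t)\,\Psi_t^*V\,dt .
\]
Then $\mathcal S\LL\subset\overline\LL$. Locally in $(x,t)$, take $\Psi_t(x)$ and $m-n$ of the $t_i$ as the variables of integration. This shows that near $K$ the operator $\mathcal S$ has a smooth kernel. Thus $\|\mathcal SV\|_{s,K}\le C\|V\|_{0,K'}$ for some compact $K'$.

Given $V$ and $\eps>0$, choose $\rho$ so concentrated that $\|\mathcal SV-V\|_{s,K}<\eps$. Then choose $V'\in\LL$ with $C\|V-V'\|_{0,K'}<\eps$. We get $\|V-\mathcal SV'\|_{s,K}<2\eps$, which proves the first claim.

An element of $\Dc(\M)$ is a limit of products of flows of compactly supported autonomous fields. On compact sets, each of these flows is a limit of flows of elements of $\LL$. By the Lie--Trotter formula, the latter are limits of elements of $G$. \qed

\subsection{Proof of Lemma \ref{lem_source}}

In $\R^n$ let $B_0$, $B_1$, $B$ be the closed balls of radii $\frac12$, $1$, $2$ around the origin. The differential of the field $(1-|x|^2)^2x$ vanishes on the unit sphere. Choose $\theta\in(0,\frac14)$ so that its norm is less than $1/(4s+4)$ on the shell $\Sigma=\{1-\theta\le|x|\le1+\theta\}$.

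For $0<\mu'\ll\mu\ll1$ consider the field of degree five
\[
Q=\frac{q(|x|^2)\,x+\mu'|x|^2e_1}{1-\mu},\qquad q(\sigma)=(1-\sigma)^2-\mu .
\]
It has $Q(0)=0$ and $DQ(0)=I$, and it points into $B_1$ along $\partial B_1$. For some $c>0$,
\begin{equation}\label{weak}
|DQ|<\frac1{4s+4}\ \text{ on }\Sigma,\qquad
\langle Q,x\rangle\ge c|x|^2\ \text{ on }B\setminus\inn\Sigma .
\end{equation}

The $x_1$-axis is invariant. For $\mu'=0$ the restriction of $Q$ to it has a simple repelling zero at $x_1=-(1+\sqrt\mu)^{1/2}$. This zero persists for small $\mu'>0$. The transversal eigenvalues there are $q/(1-\mu)=-\mu'x_1/(1-\mu)>0$. So it is a hyperbolic source in $\inn B\setminus B_1$.

All these properties survive $C^1$-small perturbations on $B$ which keep the $1$-jet at the origin. They therefore hold, in the coordinates $x=\lambda y$, for the outward field $X=Y^\lambda$ of \eqref{resc} with $\lambda$ large. This gives (a), (b), (c), and makes $B$ as small as we wish in $\M$.

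It remains to prove (d). By \eqref{weak}, $B$ and $B_0$ are invariant under the backward flow, and $B_0$ lies in the unstable manifold of $p$. In linearizing coordinates $e^{-T}(e^{TX})_*V$ is $V(e^{-T}z)$. Hence (d) holds with $B_0$ in place of $B$.

Let $V_t=(e^{tX})_*V$, so that $\partial_tV_t+DV_t\,X=DX\,V_t$. Differentiate this equation $i\le s$ times. Along a trajectory $x(t)$ in $B$ we obtain
\[
\Big|\frac d{dt}D^iV_t(x(t))\Big|\le(i+1)\,|DX|\,|D^iV_t|+C\sum_{l<i}|D^lV_t| .
\]
Put $m(t)=\sum_{i\le j}\beta^i|D^iV_t(x(t))|$, with $\beta>0$ small enough. Then almost everywhere
\[
m'(t)\le\Big((s+1)|DX(x(t))|+\frac14\Big)m(t).
\]
By \eqref{weak}, a trajectory crosses each of the two components of $B\setminus(B_0\cup\Sigma)$ at most once, and in bounded time. So along a segment of duration $t$ in $B\setminus\inn B_0$, the quantity $m$ grows by a factor of at most $Ce^{t/2}$.

Now take $x\in B$. Follow its backward trajectory until it reaches $B_0$ or until time $T$, whichever comes first. Let $t$ be the time elapsed. At the point reached, the $j$-jet of $V_{T-t}$ has norm at most $Ce^{T-t}\|V\|_{j,B}$. Hence the $j$-jet of $V_T$ at $x$ has norm at most $Ce^{T-t/2}\|V\|_{j,B}$. This proves (d). \qed

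\begin{thebibliography}{99}

\bibitem{AS} A. Agrachev, A. Sarychev, Control on the manifolds of mappings with a view to the deep learning, J. Dyn. Control Syst. 28 (2022); arXiv:2008.12702.

\bibitem{AHZ} A. \'Alvarez-L\'opez, A. Hadj Slimane, E. Zuazua, Interplay between depth and width for interpolation in neural ODEs, Neural Networks 180 (2024), 106640.

\bibitem{Ba} A. Banyaga, The Structure of Classical Diffeomorphism Groups, Kluwer, 1997.

\bibitem{Cai} Y. Cai, Vocabulary for universal approximation: a linguistic perspective of mapping compositions, ICML 2024; arXiv:2305.12205.

\bibitem{DT} D. DeTurck, Rotations, shears, and two-generation on spheres, arXiv:2610.27507.

\bibitem{DM} L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996).

\bibitem{JC} Y. Jiang, X. Chen, Algebraic vector fields on compact homogeneous spaces are 2-generated, arXiv:2611.22265.

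\bibitem{LR} F. Loray, J. Rebelo, Minimal, rigid foliations by curves on $\mathbb{CP}^n$, J. Eur. Math. Soc. 5 (2003).

\bibitem{MP} V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing 25 (1999).

\bibitem{Na} I. Nakai, Separatrices for non solvable dynamics on $\mathbb C,0$, Ann. Inst. Fourier 44 (1994).

\bibitem{Pa} R. Palais, Extending diffeomorphisms, Proc. Amer. Math. Soc. 11 (1960).

\bibitem{RZ} D. Ruiz-Balet, E. Zuazua, Neural ODE control for classification, approximation, and transport, SIAM Rev. 65 (2023).

\bibitem{SYZ} Z. Shen, H. Yang, S. Zhang, Deep network approximation: achieving arbitrary accuracy with fixed number of neurons, J. Mach. Learn. Res. 23 (2022).

\bibitem{St} S. Sternberg, Local contractions and a theorem of Poincar\'e, Amer. J. Math. 79 (1957).

\bibitem{Th} W. Thurston, Foliations and groups of diffeomorphisms, Bull. Amer. Math. Soc. 80 (1974).

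\bibitem{Tu} D. Turaev, Maps close to identity and universal maps in the Newhouse domain, Comm. Math. Phys. 335 (2015).

\bibitem{Ya} D. Yarotsky, Elementary superexpressive activations, ICML 2021.

\end{thebibliography}

\end{document}
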